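\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\qed}{\hfill\(\square\)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\X}{\mathtt{X}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\MM}{\mathsf{M}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\title{Computing the Newton-step faster than sparse factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a function whose computational graph has $n$ elementary operations and a tree-decomposition of width $\tau$, the fastest known factorizations give the Newton-step in $O(n\tau^{\omega-1})$ flops, where $\omega$ is an exponent for matrix multiplication. We show that the exponent of $\tau$ can be lowered for every $\omega>2$. For the exact step, a randomized algorithm reduces it from $2$ to $5/3$ with classical multiplication, and from $1.25$ to $1.19$ with the best current bounds. If an arbitrarily small error is allowed, $O(n\tau\log\tau)$ flops of exact arithmetic suffice, whatever the accuracy. The Hessian may be dense and indefinite.
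\end{abstract}

\section{Introduction}
The cost of Newton's method is dominated by one linear solve per iteration. Reverse-mode \emph{Automatic Differentiation} (AD) returns the gradient of a program with $n$ elementary operations in $O(n)$ flops, but no such bound is known for the Newton-step. With $N$ decision variables, Krylov methods built on Hessian-vector products \citep{pearlmutter} need $O(nN)$ flops.

\citet{st} showed that the shape of the program can be used to remove the dependence on $N$. They identified the Newton-step with the solution of a sparse KKT system, and bounded the cost of solving it by $O(m\tau^3)$, given a tree-decomposition of the computational graph with $m$ bags and width $\tau$. This extends the Riccati recursions of optimal control. \citet{rahimi} gave a related method for layered networks, also cubic in the width.

Work in sparse linear algebra gives better bounds for the same system. Following \citet{fomin}, elimination in $O(n\tau^2)$ flops was obtained for arbitrary matrices by \citet{fht}. Fast matrix multiplication gives $\tO(n\tau^{\omega-1})$ for Cholesky factorization \citep{gusong}, and $O(n\tau^{\omega-1})$ for LDL and LU factorization \citep{solomonik}. The last is the best bound in $n$ and $\tau$ that we know of. It amounts to one dense $\tau\times\tau$ product for every $\tau$ variables, and it is no smaller for matrices with only a few entries per row, because the bags fill in.

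In this paper we go below that bound by eliminating far more than $\tau$ variables for each dense product. The graph is cut into large pieces with boundaries of size $O(\tau)$, and the interior of a piece is removed without being factorized. Doing this with the block-Krylov inversion of \citet{eggsv} gives the exact step in $O(n\tau^{1.19})$ flops. Doing it with a small perturbation, which makes almost all of the interior triangular, gives the step to any accuracy in $O(n\tau\log\tau)$ flops.

\section{Problem setup}
\subsection{Computational graph}
We use the model of \citet{st}, with vector states split into their coordinates. Let $\mathcal{G}$ be a directed acyclic graph on $n$ vertices, each holding a real state $\X_v$, and let $\pa(v)$ be the parents of $v$. The states of the $N$ vertices without parents form the input $x$. The objective is
\begin{equation}\label{eqn:obj}
f(x)=\sum_v l_v(\X_{v\cup\pa(v)}),\qquad
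\X_v\leftarrow\Phi_v(\X_{\pa(v)})\quad\text{if }\pa(v)\neq\emptyset,
\end{equation}
where the local functions $l_v,\Phi_v$ are twice continuously differentiable. We call $\mathcal{G}$ \emph{elementary} if $|\pa(v)|=O(1)$ for all $v$. Any program written in unary and binary scalar operations has an elementary graph. Out-degrees are unrestricted.

A \emph{tree-decomposition} of a finite set assigns a subset $\chi(t)$, called a bag, to each node $t$ of a tree, so that the bags containing any one element form a non-empty subtree. We are given such a decomposition of the vertices of $\mathcal{G}$, in which each set $v\cup\pa(v)$ lies in some bag. It has $m$ bags of size at most $\tau+1$, with $\tau\ge2$. Thus $n\le m(\tau+1)$.

Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. We assume that $H$ is invertible, and seek the Newton-step $-H^{-1}g$.

\medskip\noindent\textsc{Notation.} A flop is an exact field operation or zero test. Randomized algorithms may also sample from a finite set at unit cost. They are \emph{Las Vegas}: the output is always correct, and the cost is an expectation. We take the local functions and their first two derivatives as already evaluated, which costs $O(n)$ for the usual scalar operations. Partitions and orderings depend only on the graph and its decomposition, and take no flops. The number $\omega\in(2,3]$ is any constant such that $a\times a$ matrices can be multiplied in $O(a^\omega)$ flops. The symbol $\tO$ hides powers of $\log\tau$, and norms are Euclidean.

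\subsection{Motivation}
Consider a control problem with $p$ state variables, each interacting with a few others in every time step. One stage is described by $O(p)$ numbers. The Hessian of the value function is nevertheless a dense $p\times p$ matrix, and the Riccati recursion spends $O(p^\omega)$ flops on it at every stage.

Suppose we keep dense matrices only at every $L$-th stage. The dense work then falls by a factor $L$. In exchange, we must find how each block of $L$ stages responds to its $O(p)$ boundary values, which is a sparse system with $O(p)$ right-hand sides. Two obstacles arise. Solving for these one at a time by a Krylov method costs $O(L^2p^3)$, which is more than we saved. Moreover, the system of a block can be singular even though $H$ is invertible. The algorithms below overcome both, on arbitrary tree-decompositions.

\section{Substructured Newton}
Let $h_v=\Phi_v(\X_{\pa(v)})-\X_v$ for each non-input $v$, and let $\mathcal{L}=\sum_v l_v+\lambda^{\T}h$. Compute $\X$ by a forward pass and $\lambda$ by reverse-mode AD. By Theorem~1 of \citet{st}, the Newton-step is the input part of the solution of
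\begin{equation}\label{eqn:kkt}
K\begin{bmatrix}\delta\X\\ \delta\lambda\end{bmatrix}
=\begin{bmatrix}-\nabla_{\X}\mathcal{L}\\0\end{bmatrix},
\qquad
K\triangleq\begin{bmatrix}\nabla_{\X}^2\mathcal{L}&J^{\T}\\ J&0\end{bmatrix},
\qquad J\triangleq\partial_{\X}h .
\end{equation}
Let $\rho\ge1$ be the average number of structurally non-zero entries in a row of $K$, counting every diagonal entry. Then $\rho n=O\big(\sum_v(1+|\pa(v)|)^2\big)$, so $\rho=O(1)$ for elementary graphs.

Our main result lowers the cost of the exact step by a power of $\tau$ whenever $\rho$ is polynomially smaller than $\tau^{\omega-2}$.

\begin{theo}[Exact step]\label{thm:exact}
The Newton-step of \eqref{eqn:obj} can be computed exactly by a Las Vegas algorithm in
\[
\tO\Big(n\,\tau^{\omega-1}\min\{1,\rho/\tau^{\omega-2}\}^{\frac{\omega-2}{2\omega-3}}\Big)
\]
flops. For elementary graphs this is $\tO(n\tau^{\gamma})$, where
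\[
\gamma=\omega-1-\frac{(\omega-2)^2}{2\omega-3}<\omega-1 .
\]
With the matrix multiplication bounds of \citet{openai} and \citet{uznanski}, the cost for elementary graphs is $O(n\tau^{1.19})$.
\end{theo}
\emph{Proof.} See Appendix~\ref{sec:newtonproof}.

\begin{algorithm}[t]
\caption{Substructured Newton-step}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x$, the tuple $(\mathcal{G},\{\Phi_v\},\{l_v\})$, a tree-decomposition, sizes $b\le s$
\STATE Run the forward and reverse passes, and assemble \eqref{eqn:kkt}.
\STATE Split $K$ into pieces with $O(s)$ interior and $O(\tau)$ boundary indices (Lemma~\ref{lem:pieces}).
\FOR{each piece}
\STATE Add a random Hankel matrix to its boundary block, to make it invertible (Lemma~\ref{lem:hankel}).
\STATE Find its response to the boundary by a Krylov method of block size $b$ (Lemma~\ref{lem:krylov}).
\ENDFOR
\STATE Solve the interface system \eqref{eqn:interface}, which cancels the added terms (Lemma~\ref{lem:dense}).
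\STATE Recover the interior unknowns and {\bfseries return} the input part of $\delta\X$.
\end{algorithmic}
\end{algorithm}

\medskip
The procedure is summarized in Algorithm~\ref{alg:main}. Our second result brings the exponent down to one, at the price of an error which can be made as small as desired without changing the flop count.

\begin{theo}[Step to any accuracy]\label{thm:approx}
Let $\kappa=\norm{K^{-1}}$. Given any $0<\epsilon\le1/(2\kappa)$, a deterministic algorithm computes a vector $\delta x$ with
\[
\norm{\delta x+H^{-1}g}\le2\kappa^2\epsilon\norm{g}
\]
in $O(\rho n\tau\log\tau)$ flops, or in $O(\rho n\tau)$ flops if the decomposition is a path. The count does not depend on $\epsilon$ or $\kappa$, and no fast matrix multiplication is used. If the local functions are $C^3$, the iteration $x\leftarrow x+\delta x$ with $\epsilon=\norm{g}$ converges quadratically near any stationary point with invertible Hessian.
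\end{theo}
\emph{Proof.} See Appendix~\ref{sec:newtonproof}.

\medskip
For elementary graphs, the bound $O(m\tau^3)$ therefore becomes $O(m\tau^{2.19})$ for the exact step, and $O(m\tau^2\log\tau)$ for any prescribed accuracy. Table~\ref{tbl:exp} compares the exponents with those of factorization.

\begin{table}[ht]
\caption{The exponent $c$ in the cost $n\tau^{c+o(1)}$, for elementary graphs.}\label{tbl:exp}
\centering\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Method & $\omega=3$ & $\omega=2.372$ & 2026 bounds\\
\hline
Factorization \citep{fht,solomonik} & $2$ & $1.372$ & $1.25$\\
Theorem~\ref{thm:exact} (exact) & $5/3$ & $1.293$ & $1.19$\\
Theorem~\ref{thm:approx} (any accuracy) & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\subsection{KKT complexity}
Both theorems follow from a result on linear systems which needs neither symmetry nor the saddle-point form of \eqref{eqn:kkt}.

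\begin{defn}
Let $k\ge2$. A \emph{$(k,\rho)$-matrix} of order $\nu$ is a $\nu\times\nu$ matrix given by a list of at most $\rho\nu$ entries, which includes the diagonal and all non-zero entries. It comes with a tree-decomposition of its index set, with bags of size at most $k$, such that the two indices of each listed entry share a bag.
\end{defn}

For $b\le k$, let $\MM(b,k)$ be $b^\omega+bk$ plus the cost of multiplying a $b\times b$ matrix by a $b\times k$ matrix. Cutting into square blocks gives $\MM(b,k)=O(kb^{\omega-1})$. In statements about $(k,\rho)$-matrices, $\tO$ hides powers of $\log k$.

\begin{theo}[Sparse systems of small width]\label{thm:linear}
Let $K$ be a $(k,\rho)$-matrix of order $\nu$ over a field $\F$, and let $r\in\F^\nu$.
\begin{enumerate}
\item[(a)] If $K$ is invertible, then for all integers $1\le b\le k\le s\le k^3$, a Las Vegas algorithm solves $Ky=r$ with flop count
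\begin{equation}\label{eqn:tradeoff}
\tO\left(\nu\left[\frac{\rho ks}{b}+\frac{\MM(b,k)}{b}+\frac{k^\omega}{s}\right]\right).
\end{equation}
\item[(b)] Let $\F=\R$. There is a $0/1$ matrix $E$ with at most one non-zero in each row and column, depending only on the listed positions and the decomposition, with the following property. Whenever $\epsilon\ne0$ and $K+\epsilon E$ is invertible, $(K+\epsilon E)y=r$ can be solved deterministically in $O(\rho\nu k\log k)$ flops. If the decomposition is a path, $O(\rho\nu k)$ flops suffice.
\end{enumerate}
\end{theo}
\emph{Proof.} See Appendix~\ref{sec:linearproof}.

\medskip
The three terms of \eqref{eqn:tradeoff} pay for sparse products, block-Hankel solves and the dense interface. The solver inside a piece is that of \citet{eggsv}, which \citet{ck} accelerated by rectangular multiplication. Our contribution in (a) is the reduction to that solver, including the treatment of singular pieces. Elimination and iteration were also combined by \citet{kyng}, for truss matrices and in the opposite order: they eliminate inside the pieces and iterate globally.

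Part (b) ends with a substitution of the kind used in marching methods \citep{bankrose} and in the zero-forcing solver of \citet{wxz}. These need a triangular submatrix with non-zero diagonal that misses only a few rows and columns, and small tree-width does not provide one. We show that a perturbation creates one in each piece. Trading an arbitrarily small error for fewer operations is the idea of \citet{bini}.

\section{Special cases}
\subsection{Optimal control}
Consider the problem
\[
\min_{u_0,\dots,u_{T-1}}\ \sum_{i=0}^{T-1}l_i(x_i,u_i)+l_T(x_T),
\qquad x_{i+1}\leftarrow\mathtt{f}_i(x_i,u_i).
\]
Suppose that each stage, including its states, controls, dynamics and loss, is an elementary graph with $O(p)$ vertices. An example is a network of $p$ actuated units of fixed size, coupled along any graph of bounded degree. Put the vertices of stage $i$ and the coordinates of $x_{i+1}$ in one bag. This gives a path-decomposition with $n=O(Tp)$ and $\tau=O(p)$.

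The Riccati recursion takes $O(Tp^3)$ flops with classical multiplication and $Tp^{2.25+o(1)}$ with the best current bounds. Theorem~\ref{thm:exact} finds the same step in $\tO(Tp^{8/3})$ and $O(Tp^{2.19})$ flops respectively. Theorem~\ref{thm:approx} takes $O(Tp^2)$ flops, which is the cost of merely writing down the $T$ value-function Hessians.

\subsection{Programs with small memory}
Suppose $f$ is evaluated by $n$ elementary instructions on $S$ registers, with each input loaded once. The values held in the registers before an instruction, together with its result, form a bag. These bags give a path-decomposition of width at most $S$. By Theorem~\ref{thm:approx}, an iteration with quadratic convergence costs $O(nS)$ flops, or $O(S)$ gradient evaluations, however many inputs there are.

\section{Discussion}
For elementary graphs, the cost $n\tau^{\omega-1}$ of factorization is not the cost of the Newton-step unless matrices can be multiplied in essentially quadratic time. Some sparsity assumption is needed for such a gain, since a single dense local objective already encodes a dense symmetric system of order $\tau$. When $\rho\ge\tau^{\omega-2}$, Theorem~\ref{thm:exact} only matches the known bound.

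An exponent below one would have consequences beyond optimization. If $A$ is an invertible $N\times N$ matrix with $O(N)$ non-zeros, then $\frac12\norm{Ax-c}^2$ has an elementary graph with $n,\tau=O(N)$, and its Newton-step at $0$ is $A^{-1}c$. A bound $O(n\tau^{1-\eta})$ with $\eta>0$ in either theorem would thus solve all such systems, in the same sense, in $O(N^{2-\eta})$ flops. To our knowledge this is open. We also leave open whether the exact step can be found in $\tO(n\tau)$ flops.

Our bounds, like those they improve, count exact operations. We claim no stability in floating point. In particular, the algorithm of Theorem~\ref{thm:approx} divides repeatedly by $\epsilon$, and its intermediate values can be very large. Theorem~\ref{thm:linear}(a) also holds over finite fields, where no such growth occurs.

\appendix
\section{Substructured Newton}\label{sec:newtonproof}
This section deduces Theorems~\ref{thm:exact} and~\ref{thm:approx} from Theorem~\ref{thm:linear}. We first recall the reduction of \citet{st}, and check that $K$ has the properties we need.

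\subsection{The KKT system of $\mathcal{G}$}
List the inputs first and the other vertices in topological order. Then $J=[J_1\ J_2]$, where $J_2$ is triangular with diagonal $-1$. Reverse-mode AD is the triangular solve, of cost $O(\rho n)$, that chooses $\lambda$ so that $\partial_v\mathcal{L}=0$ at every non-input $v$.

The forward pass $x\mapsto\X(x)$ has Jacobian $Z=[I;\,-J_2^{-1}J_1]$, whose columns span $\ker J$. With $\lambda$ held fixed, $f(x)=\mathcal{L}(\X(x),\lambda)$ identically. Differentiating at the current point gives $\nabla_\X\mathcal{L}=(g,0)$ and
\[
H=Z^{\T}(\nabla^2_\X\mathcal{L})Z+\sum_v\partial_v\mathcal{L}\;\nabla^2_x\X_v=Z^{\T}(\nabla^2_\X\mathcal{L})Z,
\]
because $\nabla_x^2\X_v=0$ at inputs and $\partial_v\mathcal{L}=0$ elsewhere.

The second block row of \eqref{eqn:kkt} says that $\delta\X=Z\,\delta x$, where $\delta x$ is the input part. Multiplying the first block row by $Z^{\T}$ then gives $H\,\delta x=-g$. With a zero right-hand side, the same argument gives $\delta\X=0$, and then $J_2^{\T}\delta\lambda=0$, so $\delta\lambda=0$. Hence $K$ is invertible.

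In each bag, replace $v$ by the indices of $\X_v$ and, for non-inputs, $\lambda_v$. Every structural entry of $K$ joins indices belonging to a single set $v\cup\pa(v)$. So $K$ is a $(k,\rho)$-matrix of order $\nu\le2n$ on the same tree, with $k=2\tau+2$.

\subsection{Newton direction}
\emph{Proof of Theorem~\ref{thm:exact}.} Suppose first that $\rho\le k^{\omega-2}$. Take
\[
b=\big\lceil(\rho k^{\omega-1})^{1/(2\omega-3)}\big\rceil,\qquad
s=\big\lceil k^{\omega-1}/b^{\omega-2}\big\rceil .
\]
Then $b\le k\le s\le k^2$. The second and third terms in the bracket of \eqref{eqn:tradeoff} are $O(kb^{\omega-2})$. The first is $O(\rho k^\omega/b^{\omega-1})$, which is also $O(kb^{\omega-2})$ since $\rho k^{\omega-1}\le b^{2\omega-3}$. The claim follows from
\[
kb^{\omega-2}=k^{\omega-1}(b/k)^{\omega-2}
=O\Big(k^{\omega-1}(\rho/k^{\omega-2})^{\frac{\omega-2}{2\omega-3}}\Big).
\]
If $\rho>k^{\omega-2}$, the claim is the known bound $O(\nu k^{\omega-1})$. It follows from dense elimination when $\nu<k$, and otherwise from Lemma~\ref{lem:dense}, applied to the bags $V_P$ given by Lemma~\ref{lem:pieces} with $s=k$.

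For the last claim, \citet{openai} shows that every $\omega>9/4$ is admissible over $\mathbb{C}$, and hence over $\R$. \citet[Corollary~1.2]{uznanski} shows that in characteristic zero, for fixed $t\ge1/2$, a matrix product with dimensions $b,b^t,b$ costs $b^{1+t+1/(4t)+o(1)}$ flops. Such exponents are unchanged when the dimensions are permuted. For $b=\lceil k^\beta\rceil$ with $0<\beta\le1$, take $t=1/\beta$ to get
\[
\MM(b,k)/b\le b^{\omega-1}+k^{1+\beta^2/4+o(1)} .
\]
Choose $\beta=0.871$, $s=\lceil k^{1.0605}\rceil$ and $\omega=2.2501$. With $\rho=O(1)$, the three terms in the bracket of \eqref{eqn:tradeoff} are $O(k^{1.1895})$, $O(k^{1.1897})$ and $O(k^{1.1896})$. The gap to $1.19$ absorbs the logarithms. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{thm:approx}.} The right-hand side $r$ of \eqref{eqn:kkt} has norm $\norm{g}$. The matrix $E$ of Theorem~\ref{thm:linear}(b) has $\norm{E}\le1$. Hence $K+\epsilon E$ is invertible, its inverse has norm at most $2\kappa$, and
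\[
\norm{(K+\epsilon E)^{-1}r-K^{-1}r}=\norm{\epsilon(K+\epsilon E)^{-1}EK^{-1}r}\le2\kappa^2\epsilon\norm{g}.
\]
We return the input part of $(K+\epsilon E)^{-1}r$.

Near a stationary point $x^*$ with invertible Hessian, $\kappa$ is bounded by continuity, and $\norm{g}=O(\norm{x-x^*})$. So $\epsilon=\norm{g}$ is admissible unless $g=0$, in which case we stop. The computed step differs from the Newton-step by $O(\norm{x-x^*}^2)$. The exact Newton iterate is within $O(\norm{x-x^*}^2)$ of $x^*$, and therefore so is ours. \qed

\section{KKT complexity}\label{sec:linearproof}
This section proves Theorem~\ref{thm:linear}. Both parts use the same pieces and the same interface solver. They differ in how the interior of a piece is removed.

\subsection{Pieces and interfaces}
The first lemma is a tree clustering in the manner of \citet{frederickson}.

\begin{lem}[Pieces]\label{lem:pieces}
Let $K$ be a $(k,\rho)$-matrix of order $\nu$, and let $1\le s\le\nu$. There is a tree-decomposition of the indices with $O(\nu/s)$ bags $V_P$, on a tree of maximum degree at most three, and a splitting $K=\sum_PK_P$, with the following properties.
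\begin{enumerate}
\item[(i)] $K_P$ has at most $3\rho s$ listed entries, all in $V_P\times V_P$.
\item[(ii)] Let the \emph{interior} $I_P$ consist of the indices that lie only in $V_P$, and let the \emph{boundary} be $B_P=V_P\setminus I_P$. Then $|I_P|\le3s$ and $|B_P|\le3k$.
\end{enumerate}
\end{lem}
\emph{Proof.} Root the given tree. By duplicating bags, arrange that every node has at most two children, and that the listed entries are charged to distinct nodes whose bags contain their indices. Give a node weight $\rho$ if it is charged with a diagonal entry, $1$ if it is charged with another entry, and $0$ otherwise. The total weight is at most $2\rho\nu$.

Working upwards, cut the edge above a node if the weight still attached at or below that node is at least $\rho s$. This makes at most $2\nu/s$ cuts, and each component has weight at most $2\rho s+\rho\le3\rho s$.

Suppose a component meets $c\ge4$ cut edges. The smallest subtree containing these edges has $c$ leaves, and hence $c-2$ nodes of degree three. Cut all edges at these nodes. Each of them becomes a component meeting three cut edges. Any other new component meets at most two, since three would force it to contain a node of degree three of the subtree. The sum of $c$ over all components is at most $4\nu/s$, so there are $O(\nu/s)$ components in the end.

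For a component $P$, let $V_P$ be the union of its bags, and let $K_P$ hold the entries charged to it. Contracting the components gives the required tree-decomposition, and the weight bound gives (i). The diagonal entry of an index in $I_P$ must be charged to $P$, so $\rho|I_P|\le3\rho s$. An index in $B_P$ lies in the bags at both ends of some cut edge meeting $P$, so $|B_P|\le3k$. \qed

\medskip
We regard $K_P$ as a matrix indexed by $V_P$, and extend it by zeros in sums. The rows and columns of $K$ indexed by $I_P$ are then those of $K_P$.

The bound in the next lemma is known \citep{fht,solomonik}. We include a proof by delayed pivoting \citep{duffreid}.

\begin{lem}[Dense interface]\label{lem:dense}
Suppose the indices of an invertible matrix have a tree-decomposition with $p$ bags of size at most $h$, on a tree of maximum degree at most three, and that the two indices of each non-zero entry share a bag. Then a system with this matrix can be solved deterministically in $O(ph^\omega)$ flops.
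\end{lem}
\emph{Proof.} Root the tree at a leaf, and process it upwards. Call a row or column \emph{closed} at $t$ if its index occurs only in bags of the subtree at $t$. At $t$ we pivot only on closed rows and columns. Those that remain afterwards are \emph{delayed}. There are equally many delayed rows and columns, and we show inductively that there are at most $h$ of each.

The \emph{front} at $t$ consists of the rows and columns of $\chi(t)$ and those delayed at its children. It has order at most $3h$. Consider a remaining row that is closed at $t$. Its non-zeros, whether original or created in earlier fronts, lie in columns whose indices occur in the subtree at $t$. Such a column is in $\chi(t)$ or is closed at a child, so it is in the front unless it has been eliminated. The same holds with rows and columns exchanged.

Find an invertible submatrix of maximum order in the block of remaining closed rows and columns, and eliminate it. Only the front changes, and the cost is $O(h^\omega)$ \citep{imh}. By maximality, the rest of the closed block becomes zero. The delayed rows are thus supported on at most $h$ columns, all in $\chi(t)$. They are independent, because a Schur complement of an invertible matrix is invertible. So there are at most $h$ of them. At the root every index is closed, so none is delayed. Updating the right-hand side and back-substituting also take $O(h^\omega)$ flops per node. \qed

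\subsection{Exact solution}
\textsc{Singular pieces.} Both $K_P$ and its interior block may be singular. We repair this by changing only the boundary block, much as Robin conditions are used in domain decomposition. The added matrix must be cheap to apply, so we take it to be Hankel. The property we use is related to the $1$-genericity of Hankel matrices \citep{eisenbud}.

\begin{lem}[Boundary completion]\label{lem:hankel}
Let $A_{11}$ be square and let $A_{22}$ have order $h$. Suppose that $[A_{11}\ A_{12}]$ has independent rows and $[A_{11};A_{21}]$ has independent columns. Let $R=(\xi_{i+j})_{i,j=1}^h$ for indeterminates $\xi_2,\dots,\xi_{2h}$. Then
\[
\det\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}+R\end{bmatrix}
\]
is a non-zero polynomial of degree at most $h$.
\end{lem}
\emph{Proof.} Only $h$ rows involve $\xi$, which gives the degree bound. Invertible operations within the first block row and column turn $A_{11}$ into $\diag(I,0)$, with a zero block of some order $c$. Eliminating the identity leaves
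\[
\begin{bmatrix}0&U\\V&C+R\end{bmatrix},
\]
where $U,V,C$ do not involve $\xi$. By hypothesis, $U$ and $V$ have rank $c$. Let the columns of $X$ and $Y$ be bases over $\F$ of $\ker V^{\T}$ and $\ker U$ respectively. Put $\Gamma=X^{\T}(C+R)Y$, which has order $e=h-c$.

A null vector $(p,q)$ of the displayed matrix over $\F(\xi)$ has $q=Yq'$ and $\Gamma q'=0$. If $\Gamma$ is invertible, then $q=0$, so $Vp=0$ and $p=0$. It therefore suffices to show that $\det\Gamma\ne0$.

Choose the bases in echelon form, so that the last non-zero entries of the columns of $X$ are at positions $\alpha_1<\dots<\alpha_e$, and those of $Y$ at positions $\beta_1<\dots<\beta_e$. Then $\Gamma_{ij}$ is affine in $\xi$, and the variable of highest index occurring in it is $\xi_{\alpha_i+\beta_j}$. Within the leading $j\times j$ submatrix, $\xi_{\alpha_j+\beta_j}$ thus occurs in the entry $(j,j)$ and nowhere else. Its coefficient in the $j$-th leading minor is a non-zero multiple of the $(j-1)$-th leading minor. By induction from the empty minor, all leading minors are non-zero. \qed

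\medskip\noindent\textsc{Block-Krylov solves.} We use two results of \citet{eggsv}. Let $A$ be invertible of order $db\ge16$, over a field whose size exceeds a fixed polynomial in $db$. Let $u$ be the $db\times b$ matrix made of $d$ stacked identity matrices.
\begin{enumerate}
\item[(E1)] (Theorem~2.1, Corollary~2.2 and Section~4.) One can sample a diagonal matrix $D$ and a butterfly matrix $U$, each applicable to a vector in $O(db\log(db))$ flops, such that with probability at least $1/2$ the following are all invertible:
\[
C=DUAD,\qquad \mathcal{K}_r=[u,Cu,\dots,C^{d-1}u],\qquad
\mathcal{K}_l=[u^{\T};u^{\T}C;\dots;u^{\T}C^{d-1}].
\]
\item[(E2)] (Proposition~A.1 and formula~(A.4).) The inverse of an invertible block-Hankel matrix with $d\times d$ blocks of order $b$ can be written as $T_1T_2-T_3T_4$, where each $T_i$ is block-Hankel or block-Toeplitz. The $T_i$ can be found in $db^\omega\log^{O(1)}(db)$ flops.
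\end{enumerate}
The next lemma is their algorithm, with the cost counted for $O(k)$ right-hand sides.

\begin{lem}[Many right-hand sides]\label{lem:krylov}
Let $A$ be invertible of order $a=k^{O(1)}$, over a field large enough for (E1), and suppose it can be applied to a vector in $\phi\ge a$ flops. Let $W$ have $O(k)$ columns, and let $b\le k$. Then $A^{-1}W$ can be computed, with success probability at least $1/2$, in $\tO\big(\lceil a/b\rceil(k\phi+\MM(b,k))\big)$ flops.
\end{lem}
\emph{Proof.} Pad $A$ with an identity to order $db$, where $d=\max\{16,\lceil a/b\rceil\}$. The matrix $\mathcal{H}=\mathcal{K}_lC\mathcal{K}_r$ is block-Hankel, with blocks $u^{\T}C^iu$ for $1\le i<2d$. In the event of (E1),
\[
A^{-1}W=D\,\mathcal{K}_r\,\mathcal{H}^{-1}\,\mathcal{K}_l\,DUW .
\]
Forming the blocks of $\mathcal{H}$, applying $\mathcal{K}_l$ to $O(k)$ columns, and applying $\mathcal{K}_r$ to $O(k)$ columns by Horner's rule take $O(dk)$ products of $C$, $u$ or $u^{\T}$ with a vector. These cost $\tO(dk(\phi+b))$ flops.

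We apply $\mathcal{H}^{-1}$ using (E2). Applying one $T_i$ reduces to multiplying matrix polynomials of degree $O(d)$ and sizes $b\times b$ and $b\times O(k)$. Fast evaluation and interpolation at $O(d)$ points do this with $O(d)$ matrix products and $\tO(dbk)$ further flops. Since $\MM(b,k)\ge b^\omega+bk$, all these costs are within the stated bound. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{thm:linear}(a).} We need $k^{O(1)}$ field elements. If $\F$ is too small, we work in an extension of degree $O(\log k)$. This costs a polylogarithmic factor, and the unique solution still lies in $\F^\nu$. A run of Lemma~\ref{lem:krylov} that divides by zero or exceeds its flop bound is stopped and counted as a failure.

If $\nu<b$, dense elimination costs $O(\nu b^{\omega-1})$. If $b\le\nu<s$, apply Lemma~\ref{lem:krylov} to $K$, and repeat until the result satisfies $Ky=r$. Both costs are within \eqref{eqn:tradeoff}. So assume $\nu\ge s$, and take the pieces of Lemma~\ref{lem:pieces}.

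\smallskip\noindent\textsc{Local solves.} Let $S_P:\F^{B_P}\to\F^{V_P}$ be extension by zero. Let $r_P\in\F^{V_P}$ agree with $r$ on $I_P$ and vanish on $B_P$. Draw a Hankel matrix $R_P$ of order $|B_P|$, with parameters independent and uniform in a set of $6k$ elements, and put
\[
\widehat K_P=K_P+S_PR_PS_P^{\T}.
\]
The interior rows of $K_P$ are rows of the invertible matrix $K$, so they are independent. So are its interior columns. By Lemma~\ref{lem:hankel} and the Schwartz--Zippel lemma, $\widehat K_P$ is invertible with probability at least $1/2$. Use Lemma~\ref{lem:krylov} to look for a matrix $Y_P$ and a vector $c_P$ with
\begin{equation}\label{eqn:local}
\widehat K_PY_P=S_P,\qquad \widehat K_Pc_P=r_P .
\end{equation}
Check \eqref{eqn:local} by multiplication, and repeat all random choices for this piece until it holds. Each trial succeeds with probability at least $1/4$.

Success certifies that $\widehat K_P$ is invertible. Indeed, its range contains all vectors supported on $B_P$ by \eqref{eqn:local}, and projects onto $\F^{I_P}$ because the interior rows are independent.

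A Hankel product is a polynomial product, so $\widehat K_P$ can be applied in $\tO(\rho s)$ flops. Its order is at most $6s$. The expected cost for one piece is therefore $\tO\big((s/b)(\rho ks+\MM(b,k))\big)$. Summing over $O(\nu/s)$ pieces gives the first two terms of \eqref{eqn:tradeoff}.

\smallskip\noindent\textsc{Interface.} Let $B=\bigcup_PB_P$. Consider the following square system in the unknowns $y_B\in\F^B$ and $q_P\in\F^{B_P}$:
\begin{equation}\label{eqn:interface}
\begin{aligned}
y_{B_P}-S_P^{\T}Y_Pq_P&=S_P^{\T}c_P&&\text{for each piece }P,\\
\sum_{P:\,j\in B_P}(q_P-R_Py_{B_P})_j&=r_j&&\text{for each }j\in B.
\end{aligned}
\end{equation}
Take any solution. By the first line, the vectors $c_P+Y_Pq_P$ agree with $y_B$ on the boundaries, so they are the restrictions $y_{V_P}$ of a single vector $y$. By \eqref{eqn:local},
\begin{equation}\label{eqn:flux}
K_Py_{V_P}=r_P+S_P(q_P-R_Py_{B_P}).
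\end{equation}
Summing over $P$ and using the second line gives $Ky=r$. This determines $y$, and \eqref{eqn:flux} then determines each $q_P$. So \eqref{eqn:interface} has at most one solution, and being square, it is invertible.

Index the $j$-th equation of piece $P$ in the first line, and the unknown $(q_P)_j$, by $(P,j)$. Index the $j$-th equation of the second line, and the unknown $y_j$, by $j$. The sets $B_P\cup\{(P,j):j\in B_P\}$ form a tree-decomposition on the tree of pieces. They have size at most $6k$ and cover every non-zero entry of \eqref{eqn:interface}. Assembly costs $O(k^2)$ per piece, and Lemma~\ref{lem:dense} solves the system in $O(k^\omega\nu/s)$ flops. This is the third term of \eqref{eqn:tradeoff}. Finally, forming the vectors $c_P+Y_Pq_P$ takes $O(\nu k)$ flops in all, which is within the first term. \qed

\subsection{Solution to any accuracy}
We order the rows and the columns differently. In a nested dissection, each separator goes last among the rows but first among the columns. The recursion is the one that bounds path-width in terms of tree-width \citep{korach}.

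\begin{lem}[One-sided bandwidth]\label{lem:order}
The indices of a $(k,\rho)$-matrix of order $a$ have orderings $\pi_1,\dots,\pi_a$ and $\sigma_1,\dots,\sigma_a$ such that every listed entry $(\pi_i,\sigma_j)$ satisfies $j<i+w(a)$, where $w(a)=k(\lfloor\log_2a\rfloor+1)$. If the decomposition is a path, $w(a)$ can be replaced by $k$.
\end{lem}
\emph{Proof.} We use induction on $a$, the case $a=1$ being trivial. By the standard centroid argument, there is a bag $S$ whose removal splits the graph of listed entries into components of at most $a/2$ indices. Order each component by induction; its bound is at most $w(a)-k$. Let $\pi$ list the components and then $S$. Let $\sigma$ list $S$ and then the components, in the same sequence.

Consider a listed entry $(\pi_i,\sigma_j)$. If $\sigma_j\in S$, then $j\le k<i+k$. If $\pi_i\in S$, then $i>a-k$, so again $j<i+k$. Otherwise both indices lie in one component. Then $j-i$ exceeds its value within that component by $|S|\le k$, so $j-i<w(a)$.

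For a path, let $\pi$ sort the indices by their last bag, and $\sigma$ by their first bag. Let $t$ be the last bag containing $\pi_i$. Every column listed in row $\pi_i$ first appears at or before $t$. The indices that first appear at or before $t$ form a prefix of $\sigma$. Each of them lies in bag $t$ or has its last bag before $t$, so there are at most $k+(i-1)$ of them. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{thm:linear}(b).} Put $s=k^3$. If $\nu\ge s$, take the pieces of Lemma~\ref{lem:pieces}. Otherwise take a single piece with empty boundary. Let $w=w(3s)=O(k\log k)$, or $w=k$ if the original decomposition is a path.

\smallskip\noindent\textsc{Perturbation.} Fix a piece, and let $a=|I_P|$. Apply Lemma~\ref{lem:order} to its interior block, using the original decomposition restricted to $I_P$. Let $E_P$ have ones at the positions
\[
(\pi_i,\sigma_{i+w}),\qquad1\le i\le a-w,
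\]
and zeros elsewhere. If $a\le w$ there are no such positions, and the block $L_P$ below is empty. The interiors are disjoint, so $E=\sum_PE_P$ has at most one non-zero in each row and column.

Let $L_P$ be the submatrix of $K+\epsilon E$ with rows $\pi_1,\dots,\pi_{a-w}$ and columns $\sigma_{w+1},\dots,\sigma_a$. By Lemma~\ref{lem:order}, $K$ contributes nothing to $L_P$ on or above the diagonal. Hence $L_P$ is lower triangular with diagonal $\epsilon$, and so invertible. After permuting rows and columns separately,
\[
K_P+\epsilon E_P=\begin{bmatrix}L_P&F_P\\G_P&C_P\end{bmatrix},
\]
where $C_P$ has order at most $h=w+3k$. The rows and columns of $L_P$ belong to no other piece. Eliminating all the blocks $L_P$ from $K+\epsilon E$ therefore leaves the Schur complement
\[
\Sigma=\sum_P\big(C_P-G_PL_P^{-1}F_P\big),
\]
which is invertible because $K+\epsilon E$ is. Reducing the right-hand side and recovering the eliminated unknowns are sparse products and triangular solves, of total cost $O(\rho\nu)$. It remains to solve one system with $\Sigma$.

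\smallskip\noindent\textsc{The case $\nu\ge s$.} One column of $C_P-G_PL_P^{-1}F_P$ takes a forward substitution and a sparse product, which cost $O(\rho s)$ flops. Forming $\Sigma$ thus costs $O(\rho\nu h)$. In each piece, pair the surviving interior rows arbitrarily with the equally many surviving interior columns, and give each pair a common index. These indices and $B_P$ form a bag of size at most $h$. The bags give a tree-decomposition for $\Sigma$ on the tree of pieces. Lemma~\ref{lem:dense} with $\omega=3$ now solves the system in $O(h^3\nu/s)$ flops. This is $O(\nu h)$, since $h^2=O(k^2\log^2k)=O(s)$.

\smallskip\noindent\textsc{The case $\nu<s$.} Here $\Sigma$ has order at most $\min\{w,\nu\}$, and we do not form it. Both $\Sigma$ and $\Sigma^{\T}$ can be applied to a vector in $O(\rho\nu)$ flops by substitution. The real matrix $\Sigma^{\T}\Sigma$ is positive definite. Conjugate gradients on the normal equations therefore reach the exact solution in at most $w$ iterations, at a cost of $O(\rho\nu w)$.

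\smallskip
In both cases the total is $O(\rho\nu w)$, as claimed. \qed

\end{document}
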